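# Quasi-conjugacy without tractability: filtering Poisson–Dirichlet hidden Markov models is NP-hard for samples of size two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-parameter Poisson–Dirichlet diffusion observed through unlabelled partitions has an exact filter, given by finite mixtures of growing size. We ask whether this filter can be approximated in polynomial time, and show that it cannot unless NP = RP. The result holds for every fixed pair of rational parameters and for the smallest informative samples: at equally spaced times, two individuals are drawn and one records whether they share a type. From $N$ such bits it is NP-hard, under randomized reductions, to approximate the likelihood within a factor $\exp(N^c)$ for any $c<1/3$, to estimate the largest frequency within any constant factor, to sample approximately from the filter, or to compute the filtered heterozygosity to inverse-polynomial accuracy. The model is fixed, so the whole instance is carried by the data. The proof shows that pair observations can force the unobserved frequencies to follow polynomial flows, and that these flows can test Boolean equations.

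## 1 Introduction

We study the computational cost of recovering an evolving vector of ranked frequencies $X(t)$ from samples whose labels have been discarded. Such data record only which sampled individuals belong together, as in surveys of genetic diversity or of social contacts.

Exact inference in hidden Markov models (HMMs) of this kind rests on duality. A filter is *computable* when it remains a finite mixture of known laws (Chaleyat-Maurel and Genon-Catalot, 2006). Dual death processes yield computable filters for Wright–Fisher and Fleming–Viot signals (Papaspiliopoulos and Ruggiero, 2014; Papaspiliopoulos et al., 2016). Dalla Pria, Ruggiero and Spanò (2025) extended this programme to unlabelled partitions. They combined the dual of the two-parameter Poisson–Dirichlet (PD) diffusion (Griffiths et al., 2024) with a coagulation rule for products of likelihoods, and obtained *quasi-conjugate* recursions for filtering, smoothing and the marginal likelihood.

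These mixtures grow with the data. In practice they are pruned or propagated by simulation (Kon Kam King et al., 2021, 2024), and Dalla Pria et al. report that ten components can suffice. For Wright–Fisher signals observed at fixed gaps, Malgieri et al. (2026) give finite-sample error bounds, which deteriorate as the gaps shrink. This leaves a basic question: does *any* method approximate the PD filter with guaranteed accuracy at polynomial cost?

We show that none does, unless NP = RP (Theorem 1). The conclusion covers pruning, particle filters and MCMC alike. It already holds for samples of size two, where each observation is one bit and its likelihood is a quadratic function of the state. The sample size cannot be lowered, since a sample of size one carries no information.

Hardness results for Bayesian inference usually write the instance into the model, for example into a network (Cooper, 1990; Dagum and Luby, 1993) or a prior (Gupta et al., 2024). Similarly, the hardness result of Marecek et al. (2026) for identifying a drift from marginal laws uses a basis that grows with the instance. Here the signal, its initial law and the emission law are fixed once and for all. We know of no earlier hardness theorem for filtering a fixed diffusion with a fixed emission law.

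The proof turns observations into a control. Frequent pair samples constrain $\sum_iX_i^2$ and, through its quadratic variation, $\sum_iX_i^3$. Rapid oscillations of these two sums constrain further power sums. The most probable way to follow the resulting curves is for all frequencies to move along a polynomial flow of our choice. Composing such flows lets us inspect individual frequencies and impose equations on them.

Several tools are borrowed. The action below is the usual large-deviation cost of genetic drift (Dawson and Feng, 1998; Papangelou, 2000), for which we prove the polynomially uniform estimates that a reduction needs. Reaching many modes by oscillating a few is an idea from geometric control (Agrachev and Sarychev, 2005). We estimate quadratic variation by local averaging, as in Jacod et al. (2009). We control the posterior by a test and a lower bound on the evidence, following Schwartz (1965) and Ghosal et al. (2000).

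**Paper outline.** Section 2 describes the model and a deterministic variational problem. Section 3 gives the two steps of the reduction and the main theorem. The Supplement proves the two steps.

**Summary of notation.**

- **States:** $\overline\nabla=\{x:x_1\ge x_2\ge\dots\ge0,\ \sum_ix_i\le1\}$, and $\varphi_k(x)=\sum_ix_i^k$ for $k\ge2$.
- **Scales:** in a chain $x\ll y\ll\cdots$, with $x\geq 2$, each term is a sufficiently large fixed integer power of the preceding one. The exponents are chosen from left to right and do not depend on the instance.
- **Bounds:** $C$ and the constants in $O(\cdot)$ depend neither on the instance nor on these exponents. The symbol $\mathrm{poly}(x)$ stands for a fixed power of $x$ whose exponent does not depend on choices made to the right of $x$. Both may change from line to line.

## 2 Pair data and the action of a frequency path

### 2.1 The model and its likelihood

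Fix rational $\alpha\in[0,1)$ and $\theta>-\alpha$. The PD diffusion (Petrov, 2009) is the Markov process on $\overline\nabla$, with continuous paths in the product topology, generated by

$$\mathcal L=\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j-\frac12\sum_i(\theta x_i+\alpha)\partial_i .\tag{1}$$

The operator acts on polynomials in $\varphi_2,\varphi_3,\dots$. It is evaluated where $\sum_i x_i=1$ and extended by continuity. We start $X$ from its stationary law $\mathrm{PD}_{\alpha,\theta}$. This is the law of the ranked weights $V_i\prod_{j<i}(1-V_j)$, with independent $V_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$.

At each time $t_k=k\Delta$, $0\le k\le N$, we observe the partition of a sample of size two. Set $Y_k=1$ for the partition $(2)$ and $Y_k=0$ for $(1,1)$. Given $X$, the observations are independent and

$$Y_k\mid X\sim\mathrm{Bernoulli}\big(\varphi_2(X(t_k))\big).\tag{2}$$

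We write $\mathbb P$ for the joint law and $\mathbb P(Y)$ for the marginal likelihood of $Y=(Y_0,\dots,Y_N)$. The exact filter is indexed by partitions of size at most $2N+2$, so it has $\exp(O(\sqrt N))$ components.

**Remark 1.** Two simpler models have likelihoods computable in polynomial time. If the state is frozen, the likelihood is a linear combination of the moments

$$\mathbb E\,\varphi_2^m=\frac1{(\theta+1)_{(2m-1)}}\sum_{k=1}^m\prod_{i=1}^{k-1}(\theta+i\alpha)\;B_{m,k}\big((1-\alpha)_{(1)},(1-\alpha)_{(3)},\dots\big).$$

Here $B_{m,k}$ is a partial Bell polynomial, and the formula sums the Ewens–Pitman probabilities over groupings of $m$ pairs. If instead the signal is a neutral Wright–Fisher diffusion with a fixed number $d$ of types, the recursion stays in a space of polynomials of dimension $O(N^d)$. Hardness therefore needs both the dynamics and an unbounded number of types.

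### 2.2 Action problems

A *path* on $[0,S]$ is a finite family $y=(y_1,\dots,y_K)$ of nonnegative functions with $\sqrt{y_i}\in H^1[0,S]$. The number $K$ of *points* is arbitrary. The moments and the action of a path are

$$m_k(y,s)=\sum_iy_i(s)^k,\qquad \mathcal I(y)=\frac12\sum_i\int_0^S\frac{\dot y_i^2}{y_i}\,ds,$$

with $0/0=0$. A path is *$\Lambda$-regular* if $K\le\Lambda$, each $y_i$ is $C^2$ with $1/\Lambda\le y_i\le\Lambda$ and $|\dot y_i|\le\Lambda$, and any two points either coincide throughout or stay at least $1/\Lambda$ apart.

**Definition 1 (Action problem).** An action problem consists of integers $\Lambda\ge2$ and $1\le S\le\Lambda$, a number $A\in[-\Lambda,\Lambda]$, and $C^1$ curves $\beta_2,\beta_3:[0,S]\to[2,\Lambda]$ with $|\dot\beta_k|\le\Lambda$.

- An *exact solution* is a $\Lambda$-regular path with $\mathcal I(y)\le A$ and $m_k(y,\cdot)=\beta_k$ for $k=2,3$.
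- An *approximate solution* is any path with $\mathcal I(y)\le A+1/\Lambda$ and $\sup_s|m_k(y,s)-\beta_k(s)|\le1/\Lambda$ for $k=2,3$.

## 3 Hardness of filtering two-parameter Poisson–Dirichlet HMMs

### 3.1 Encoding equations in two moment curves

A *system* has binary variables divided into three classes. Each equation sets a sum of one, two or three variables, from distinct classes, equal to $0$ or $1$. Every variable occurs in some equation, so any solution in nonnegative integers is binary.

Solvability of systems is NP-complete, by reduction from one-in-three satisfiability without negations (Garey and Johnson, 1979, problem LO4). For each Boolean variable $x$, put variables $x^k,\bar x^k$ in class $k$ and impose $x^k+\bar x^{k'}=1$ for $k\ne k'$. This forces $x^1=x^2=x^3$. A clause $(x,y,z)$ becomes $x^1+y^2+z^3=1$.

**Proposition 1 (Encoding).** *Fix $\kappa\ge1$. To each system with a distinguished variable $\sigma_*$ one can associate an action problem, with $\Lambda\ge\kappa$ polynomial in the size of the system, such that:*

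1. *If the system is solvable, the action problem has an exact solution.*
2. *If the action problem has an approximate solution $y$, the system is solvable. Moreover, $\max_iy_i(S)\ge2$ if $\sigma_*=1$ in all solutions of the system, and $\max_iy_i(S)\le1/\kappa$ if $\sigma_*=0$ in all of them.*

*The quantities $A$, $\beta_2(s)$ and $\beta_3(s)$ can be computed to accuracy $\eta$ in time polynomial in $\Lambda$ and $1/\eta$.*

Each variable is stored in a small cluster of points. A flow sorts the points into four levels according to three thresholds, so that one moment reveals a sum of three variables. The flow is then reversed and the next equation is tested. Large groups of auxiliary points absorb, at negligible cost, the effect of the unknown assignment on the prescribed moments. This is why the curves can be computed without knowing a solution. The proof is in Section A.

### 3.2 Imposing the curves through data

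For small $\rho$ and $h$, rescale the signal as $U(s)=X(\rho hs)/\rho$. Given an action problem, let $\mathcal E$ be the event that some approximate solution $y$ satisfies $|\max_iy_i(S)-U_1(S)|\le1/\Lambda$. If there is no approximate solution, $\mathcal E$ is empty.

**Proposition 2 (Realization by pair data).** *Consider an action problem that is computable as in Proposition 1, and put $a=1/(8\Lambda)$. Take $\Lambda\ll1/\rho\ll R\ll1/h$ and set*

$$N=SR^4h^{-3},\qquad \Delta=\rho h^4R^{-4},$$

*so that $U(S)=X(t_N)/\rho$. There is a law $\mathbb Q$ on $\{0,1\}^{N+1}$, which can be sampled and evaluated in time polynomial in $\Lambda$, such that $Y\sim\mathbb Q$ has both of the following properties with probability at least $0.9$:*

1. $\mathbb P(Y)\,\mathbb P(\mathcal E^c\mid Y)\le e^{-(A+3a)/h}\,\mathbb Q(Y)$.
2. *If there is an exact solution, then* $\mathbb P(Y)\ge e^{-(A+2a)/h}\,\mathbb Q(Y)$.

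Under $\mathbb Q$, the success probability of the observations follows a Gaussian process. Its mean encodes $\beta_2$ and its volatility encodes $\beta_3$. The proof is in Section B.

### 3.3 Consequences for posterior inference

The input is now a binary string $Y$ and a spacing $\Delta$, with $1/\Delta$ an integer. Algorithms may be randomized, and estimates need only be accurate with probability $3/4$.

**Theorem 1 (Hardness of inference for PD-HMMs).** *Fix rational $\alpha\in[0,1)$ and $\theta>-\alpha$, and consider model (1)–(2). Unless NP = RP, none of the following tasks can be performed in time polynomial in $N$ and $1/\Delta$.*

1. **Likelihood.** *Approximate $\mathbb P(Y)$ within a factor $\exp(N^c)$, for any fixed $c<1/3$.*
2. **State estimation.** *Approximate $\mathbb E[X_1(t_N)\mid Y]$ within any fixed constant factor.*
3. **Posterior sampling.** *Draw from a law within total variation distance $1/3$ of the filtering law of $X_1(t_N)$, rounded to a multiple of $\Delta$.*
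4. **Heterozygosity.** *Given $\eta>0$, approximate $\mathbb E[1-\varphi_2(X(t_N))\mid Y]$ within additive error $\eta$, with time also allowed to be polynomial in $1/\eta$.*

*Proof.* Given a system, apply Propositions 1 and 2 and draw $Y\sim\mathbb Q$. With probability at least $0.9$, the quantity $h\log\{\mathbb P(Y)/\mathbb Q(Y)\}+A$ is at least $-2a$ if the system is solvable, and at most $-3a$ otherwise. Since $3c<1$, we can choose the exponent of $h$ so that $N^c<a/(3h)$. An algorithm for task 1 then decides solvability with probability above $2/3$. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982).

For tasks 2 and 3, let the system be solvable. With probability at least $0.9$ we have $\mathbb P(\mathcal E^c\mid Y)\le e^{-a/h}$. If all solutions have $\sigma_*=1$, then $U_1(S)\ge3/2$ on $\mathcal E$. If all have $\sigma_*=0$, then $U_1(S)\le2/\kappa$ on $\mathcal E$. As $U_1\le1/\rho$, the posterior mean of $U_1(S)$ is respectively at least $1$ or at most $3/\kappa$.

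For $\kappa$ large, either algorithm distinguishes these two cases, and repetition makes the error exponentially small. Append the equation that fixes $\sigma_*$ at the reported value. The system remains solvable, because either answer is acceptable when both values occur among its solutions. Treating the variables in turn and checking the final assignment gives an RP algorithm.

For task 4, the identity $\mathcal L\varphi_2=1-\alpha-(1+\theta)\varphi_2$ gives

$$\mathbb P(Y_{k+1}=1\mid Y_0,\dots,Y_k)=e^{-(1+\theta)\Delta}\,\mathbb E[\varphi_2(X(t_k))\mid Y_0,\dots,Y_k]+\big(1-e^{-(1+\theta)\Delta}\big)\frac{1-\alpha}{1+\theta}.$$

This probability and its complement are at least $\Delta/C$. Apply the algorithm to each prefix of $Y$, with $\eta$ a small multiple of $\Delta/N$, taking medians of repeated runs. The product of the resulting predictive probabilities is within a factor two of $\mathbb P(Y)$, which solves task 1. ∎

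## 4 Concluding remarks

Computability in the sense of finite mixtures does not imply efficient approximation. For the PD-HMM, any pruning rule or Monte Carlo scheme that runs in polynomial time must fail on some data, unless NP = RP. The reduction has polynomial size and $1/\Delta\le N^2$. Under the randomized exponential time hypothesis it therefore also excludes running time $\exp(N^{c_0})$ for some $c_0>0$, to be compared with the $\exp(O(\sqrt N))$ components of the exact filter.

Theorem 1 is a worst-case statement. It uses closely spaced observations in a short window, and the exponents in the reduction are very large. It is thus compatible with the good performance of pruning on moderate data sets. The hard data are not drawn from the model, although for solvable systems Proposition 2 gives $\log\{\mathbb Q(Y)/\mathbb P(Y)\}\le N^{1/3}$, a vanishing discrepancy per observation. We do not know whether polynomial time suffices on average over data generated by the model itself.

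# Supplementary Material

Symbols introduced within Section A or Section B are local to that section.

## A Proof of Proposition 1

Let $q$ be 41 times the total number of variables and equations. Take

$$q\ll1/w\ll1/b\ll M\ll1/\epsilon\ll\Lambda,$$

with $1/\epsilon$ a perfect square. Put $\delta=w^2$ and write $P$ for $\mathrm{poly}(M)$. Constants may depend on $\kappa$.

### A.1 Configurations and tests

Let $f(u)=\int_0^ux(x-1)^8(x-2)^8dx$ and $\chi=f(2)-f(1)>0$. Define *levels* $l_0=1<l_1=2<l_2<l_3$ by $f(l_k)=f(1)+k\chi$. Fix rational constants

$$l_{k-1}<c_k<c_k'<l_k\quad(k=1,2,3),\qquad 0<p_1<\dots<p_8<1,\qquad c_1'<p_9<\dots<p_{16}<2 .$$

The twenty elements of $\mathcal W=\{0,p_1,\dots,p_{16},c_1,c_2,c_3\}$ are called *wells*.

Let $T_{41}$ be the Chebyshev polynomial of degree 41. Let $\mathcal C_0$ and $\mathcal C_1$ be the solution sets of $T_{41}=0$ and $T_{41}=1/2$. Each consists of 41 distinct points of $(-1,1)$. By Newton's identities their power sums agree up to order 40, and this persists under a common affine map. The number $\mu=\cos(\pi/100)$ lies in neither set. It is exceeded by no point of $\mathcal C_0$ and by exactly one point of $\mathcal C_1$.

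Number the classes and variables so that $\sigma_*$ is the last variable of class 3. The $j$th variable of class $k$ has *centre* $c_k+4jw$. Its *marker* is the centre plus $\mu w$, and its *fence* is the centre plus $2w$. For any binary assignment $\sigma$, the configuration $x^\sigma$ consists of:

- for each variable, with value $i$, the translate of $w\mathcal C_i$ to its centre;
- for each $j\le16$, a *group* of $M$ points at $p_j$.

We write $x^0$ for the configuration of the all-zero assignment.

Call a finite configuration $x$ *confined* if $\sum_i\mathrm{dist}(x_i,\mathcal W)^2\le w^{1/3}$ and each nonzero well is the nearest well to as many points of $x$ as of $x^0$. The points nearest to $c_1,c_2,c_3$ are *active*, and there are at most $q$ of them. Let $D_x(u)$ be the number of active points of $x$ above $u$, minus the same count for $x^0$.

A *test* is a triple of thresholds $z=(z_1,z_2,z_3)$ with a required value for $\sum_kD_x(z_k)$. We start from the following triples.

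- For each variable, of class $k$ say, take its fence as $z_k$. The required value is $0$.
- For each equation, take the markers of its variables as the thresholds of their classes. The required value is the right-hand side.

Any threshold $z_k$ not yet specified is set to $c_k'$. The full list of tests is obtained by adding $n\delta$ to all three thresholds, for every integer $|n|\le q+1$.

At a shifted marker, $D_{x^\sigma}$ equals the value of the variable. At a shifted fence or a shifted $c_k'$ it vanishes. Hence a solution of the system passes every test. For each test $z$ we also fix an assignment $\sigma(z)$ that passes that one test, by setting at most one variable to $1$.

### A.2 Flows and reference paths

Let $z_*$ be the marker of $\sigma_*$, and define

$$v^z(u)=-u\prod_{k=0}^3(u-l_k)\prod_{k=1}^3(u-z_k),\qquad v^*(u)=-u(u-z_*)(u-l_3).$$

Let $\Psi^z$ and $\Psi^*$ be the time-$L$ maps on $[0,l_3]$ of the equations $\dot u=uv^z(u)$ and $\dot u=uv^*(u)$. Here $L$ is a large constant times $\log(1/w)$.

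The positive zeros of these fields are simple, uniformly in the test. For $v^z$ the levels attract and the thresholds repel, and for $v^*$ the point $z_*$ repels. This gives the first and third of the following facts.

- **(F1)** If $u\ge p_1/2$ is at distance at least $\delta/2$ from every $z_k$, then $|\Psi^z(u)-l_j|\le\delta$, where $j=\#\{k:z_k<u\}$.
- **(F2)** $\Psi^z$ is $C$-Lipschitz on a fixed neighbourhood of each $p_j$, and $\Psi^z(u)\le2u$ for $u\le1/(CL)$.
- **(F3)** $\Psi^*(u)\ge u$ for $u\ge z_*$, and $\Psi^*(u)\le1/(2\kappa)$ for $u\le z_*-\delta$.

For (F2), the derivative of a one-dimensional autonomous flow is the ratio of the final to the initial velocity, and $|uv^z(u)|\le Cu^2$.

We arrange the flows on $[0,S]$ in intervals of unit length. Put $\zeta(s)=\sin^4(\pi s)$, whose mean is $3/8$. The first unit is a *rest unit*, with field $v_s=0$. Each test then occupies three units, with fields $\frac83L\zeta(s)v^z$, $0$ and $-\frac83L\zeta(s)v^z$. The middle one is the rest unit of the test. The last unit has field $\frac83L\zeta(s)v^*$. All units other than rest units are *flow units*. Note that $S\le Cq^2$.

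Let $\Psi_s$ be the flow of $\dot u=uv_s(u)$. It equals $\Psi^z$ on the rest unit of $z$, and $\Psi_S=\Psi^*$. Each $\Psi_s$ is the flow of a single field for a time at most $L$. Therefore $\Psi_s$ and $\Psi_s^{-1}$ have Lipschitz constants $\mathrm{poly}(1/w)$.

Put $V_s(u)=\int_0^uv_s$. For any path $\xi$, completing the square and integrating by parts gives

$$\mathcal I(\xi)=\mathcal J(\xi)+\Phi(\xi),\tag{A.1}$$

where

$$\mathcal J(\xi)=\frac12\sum_i\int_0^S\frac{(\dot\xi_i-\xi_iv_s(\xi_i))^2}{\xi_i}\,ds,\qquad\Phi(\xi)=-\sum_i\int_0^S\Big(\partial_sV_s+\tfrac12uv_s^2\Big)(\xi_i)\,ds .$$

The integrand of $\Phi$ is a linear combination of $m_2,\dots,m_{17}$. Its coefficients are $O(L^2)$ and vanish on rest units.

For each assignment $\sigma$ we now define a path $\xi^\sigma$ starting at $x^\sigma$. Its active points follow $\Psi_s$. Its sixteen groups are displaced from $\Psi_s(p_j)$ so that

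$$m_k(\xi^\sigma,s)=m_k(\xi^0,s)\quad(2\le k\le17),\qquad\text{where }\xi^0(s)=\Psi_s(x^0).\tag{A.2}$$

To see that this is possible, consider the map $p\mapsto(\sum_jp_j^k)_{k=2}^{17}$. Its Jacobian is a Vandermonde matrix up to diagonal factors. The nodes $\Psi_s(p_j)$ are separated from each other and from zero by $1/\mathrm{poly}(1/w)$. The map therefore has a smooth local inverse on a ball of radius $1/\mathrm{poly}(1/w)$, with first and second derivatives at most $\mathrm{poly}(1/w)$.

The discrepancy caused by the active points is divided by $M$ before this inverse is applied. So the displacements and their time derivatives are at most $\mathrm{poly}(1/w)/M$, and $\mathcal J(\xi^\sigma)\le\mathrm{poly}(1/w)/M$. With $\Phi_0=\Phi(\xi^0)$, we obtain

$$\mathcal I(\xi^\sigma)\le\Phi_0+b .\tag{A.3}$$

Each $\xi^\sigma$ is constant on rest units. On the first unit no displacement is needed, and (A.2) holds up to $k=40$.

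For a test $z$, define the polynomial $f_z(u)=\int_0^ux\prod_{j=1}^{16}(x-\Psi^z(p_j))\,dx$, of degree 18.

**Lemma 1 (What a test measures).** *Let $s$ lie in the rest unit of $z$. If $x$ is confined and all its active points are at distance at least $\delta/2$ from the $z_k$, then $\sum_if_z'(\Psi^z(x_i))^2\le Cq$ and*

$$\sum_if_z(\Psi^z(x_i))-\sum_if_z(\xi_i^0(s))=\chi\sum_kD_x(z_k)+O(w^{1/3}).\tag{A.4}$$

*Moreover, for every assignment $\sigma$,*

$$\sum_if_z(\xi_i^\sigma(s))-\sum_if_z(\xi_i^0(s))=\frac{m_{18}(\xi^\sigma,s)-m_{18}(\xi^0,s)}{18}=\chi\sum_kD_{x^\sigma}(z_k)+O(q\delta).\tag{A.5}$$

*Proof.* By (F1), $f_z=f+O(\delta)$ on $[0,l_3]$. An active point $u$ therefore contributes $f(1)+\chi\,\#\{k:z_k<u\}+O(\delta)$.

The derivative $f_z'$ vanishes at the images of the wells $0,p_1,\dots,p_{16}$. By (F2), a point at distance $d$ from one of these wells contributes the value at the image of that well, up to $O(d^2)$. It contributes $O(d^2)$ to the sum of squared derivatives. This proves the claims about $x$.

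In (A.5), the first equality follows from (A.2). The second follows as above, because the displaced groups add an error of at most $\mathrm{poly}(1/w)/M\le\delta$. ∎

### A.3 The two moment curves

Let $\psi_t(u)=u/(1-tu)$ be the flow of $\dot u=u^2$. For small $t$,

$$\psi_t(u)^k=\sum_{j\ge0}\binom{k+j-1}{j}t^ju^{k+j}.\tag{A.6}$$

Varying $t$ thus exposes higher moments through the second and third.

We choose intervals $I=[s_0,s_0+\tau]$, called *sweeps*, as follows.

- Every flow unit is tiled by sweeps of length $\tau=\epsilon^{29/2}$.
- Every rest unit begins with one sweep of length $\tau=w\epsilon^{2(n-3)}/(bM)$. Its *order* $n$ is 40 in the first unit and 18 in the rest unit of a test.

Set $\omega(s)=\epsilon\,\zeta((s-s_0)/\tau)$ on each sweep and $\omega=0$ elsewhere. This function is $C^3$. Let $\xi^\circ$ equal $\xi^{\sigma(z)}$ on the rest unit of each test $z$, and $\xi^0$ elsewhere. The action problem is

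$$\beta_k(s)=\sum_i\psi_{\omega(s)}(\xi_i^\circ(s))^k,\qquad A=\Phi_0+3b-\frac12\int_0^S(\ddot\omega\beta_2+\dot\omega^2\beta_3)\,ds .$$

By (A.2) and (A.6), the curves are $C^2$ even where $\xi^\circ$ switches. They are at least 2 because $M$ is large. The curves, their derivatives and $|A|$ are at most $\mathrm{poly}(1/\epsilon)\le\Lambda$.

The construction uses no solution of the system. Euler's scheme computes each flow with error $e^{CL}$ times the step size. Newton's method computes the displacements, and Riemann sums compute the integrals. This gives the stated running time.

Finally, if $y_i=\psi_\omega(\xi_i)$, then $\dot y_i-\dot\omega y_i^2=\dot\xi_i/(1-\omega\xi_i)^2$. Completing the square and integrating by parts gives

$$\mathcal I(y)=\frac12\sum_i\int_0^S\frac{\dot\xi_i^2}{\xi_i(1-\omega\xi_i)^3}\,ds-\frac12\int_0^S\big(\ddot\omega\,m_2(y,s)+\dot\omega^2m_3(y,s)\big)ds .\tag{A.7}$$

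### A.4 Proof of part 1

Let $\sigma$ solve the system, and put $E_k=\sum_i\psi_\omega(\xi_i^\sigma)^k-\beta_k$ for $k=2,3$. Expand by (A.6). On flow units, (A.2) gives

$$|E_k|\le P\epsilon^{15},\qquad|\dot E_k|\le P\epsilon^{1/2}.$$

On a sweep of order $n$, the moments of $\xi^\sigma$ and $\xi^\circ$ agree in orders $2,\dots,n-1$. In order $n$ they agree if $n=40$, and differ by $O(q\delta)$ if $n=18$, by (A.5). Hence

$$|E_k|+\tau|\dot E_k|\le Cq\delta\,\epsilon^{n-3}.$$

Off the sweeps, $E_k=0$.

Cancel $(E_2,E_3)$ exactly by a further displacement $d(s)\in\mathbb R^2$ of groups 1 and 16 of $\xi^\sigma$, and call the resulting path $\xi$. As in Section A.2, $d$ is a smooth function of $(E_2,E_3)/M$, of $\omega$ and of the two group positions. It vanishes when $E_2=E_3=0$.

On flow units this gives $|d|+|\dot d|\le P\epsilon^{1/2}$, so the action changes by at most $P\epsilon^{1/2}$. On rest units the two groups are separated from each other and from zero by a constant. There $|\dot d|\le Cq\delta\epsilon^{n-3}/(M\tau)$, and the action on the sweep is at most

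$$C\,\frac{q^2\delta^2\epsilon^{2(n-3)}}{M\tau}=Cq^2w^3b .$$

There are at most $S$ rest units, so (A.3) yields $\mathcal I(\xi)\le\Phi_0+2b$.

The factor $(1-\omega\xi_i)^{-3}$ in (A.7) adds at most $P\epsilon\le b$. Thus $y=\psi_\omega(\xi)$ has moments $\beta_2,\beta_3$ and action at most $A$. Its distinct points are separated from each other and from zero by $1/\mathrm{poly}(1/w)$, and their speeds are at most $\mathrm{poly}(1/\epsilon)$. It is therefore an exact solution. ∎

### A.5 Proof of part 2

Let $y$ be an approximate solution and set $\xi_i=\psi_{-\omega}(y_i)\le y_i$. Then $m_2(\xi,s)\le CM$, so $\xi_i\le C\sqrt M$. Since $\omega\ge0$, identity (A.7) and the choice of $\Lambda$ give

$$\mathcal I(\xi)\le\Phi_0+4b\le P .\tag{A.8}$$

**Step 1: one sweep.** Let $\mathcal I_I$ be the action of $\xi$ on a sweep $I=[s_0,s_0+\tau]$, and let $\bar m=\sup_{s\in I}m_5(\xi,s)\le P$. By the Cauchy–Schwarz inequality, each $m_k(\xi,\cdot)$ with $2\le k\le40$ oscillates on $I$ by at most $P\sqrt{\tau\mathcal I_I}$. Likewise, for fixed $t\in[0,\epsilon]$, the sum $\sum_i\psi_t(\xi_i)^3$ oscillates by at most $C\sqrt{\tau\mathcal I_I\bar m}$. The same sum for $\xi^\circ$ oscillates by at most $o_I$, where $o_I=P\tau$ on flow units and $o_I=0$ on rest units.

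The function $\omega$ takes every value $t\in[0,\epsilon]$ on $I$. The constraint on $m_3(y,\cdot)$ therefore implies

$$\sup_{0\le t\le\epsilon}\Big|\sum_i\psi_t(\xi_i(s_0))^3-\sum_i\psi_t(\xi_i^\circ(s_0))^3\Big|\le\Lambda^{-1}+C\sqrt{\tau\mathcal I_I\bar m}+o_I .$$

For $3\le n\le40$, truncate (A.6) after degree $n-3$ in $t$. The error is at most $P\epsilon^{n-2}$. The coefficients of a polynomial of bounded degree in $t/\epsilon$ are bounded by a constant times its supremum on $[0,1]$. Hence

$$\max_{2\le k\le n}|m_k(\xi,s_0)-m_k(\xi^\circ,s_0)|\le C\epsilon^{3-n}\big(\Lambda^{-1}+\sqrt{\tau\mathcal I_I\bar m}+o_I\big)+P\epsilon .\tag{A.9}$$

The case $k=2$ follows directly from $\omega(s_0)=0$.

**Step 2: flow units.** Take $n=17$ and sum over the sweeps of length $\tau=\epsilon^{29/2}$. We have $\sum_I\tau\sqrt{\tau\mathcal I_I}\le\tau\sqrt{S\,\mathcal I(\xi)}\le P\tau$. Together with the oscillation bounds, this gives

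$$\int_{\text{flow units}}\max_{2\le k\le17}|m_k(\xi,s)-m_k(\xi^0,s)|\,ds\le P\epsilon^{1/2}.$$

Hence $|\Phi(\xi)-\Phi_0|\le b$. By (A.1) and (A.8),

$$\mathcal J(\xi)\le5b .\tag{A.10}$$

**Step 3: rest units.** Here $v_s=0$, so $\mathcal I_I\le5b$. Also $\tau\le P\epsilon^{30}$. Applying (A.9) with $n=5$, and then the oscillation bound, improves $\bar m\le P$ to $\bar m\le CM$. Now apply (A.9) with $n$ equal to the order of the sweep. The choice of $\tau$ gives

$$\max_{2\le k\le n}|m_k(\xi,s_0)-m_k(\xi^\circ,s_0)|\le C\sqrt w .\tag{A.11}$$

**Step 4: the initial configuration $x=\xi(0)$ is confined.** The polynomial $g(u)=\prod_{c\in\mathcal W}(u-c)^2$ has degree 40 and no constant or linear term. It satisfies $\mathrm{dist}(u,\mathcal W)^2\le Cg(u)$ and $\sum_ig(x_i^0)\le Cq^3w^2$. By (A.11) at $s_0=0$, we get $\sum_i\mathrm{dist}(x_i,\mathcal W)^2\le C\sqrt w$.

For a nonzero well $c$, take the Hermite polynomial of degree at most 39 that equals one at $c$, vanishes at the other wells, and has zero derivative at every well. Its sum over $x$ is the number of points nearest to $c$, up to $O(\sqrt w)$. The same holds for $x^0$. By (A.11) these two integers are equal, so $x$ is confined.

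**Step 5: the points follow the flow.** As long as all $\xi_i<l_3$,

$$\frac d{ds}\Psi_s^{-1}(\xi_i)=(\Psi_s^{-1})'(\xi_i)\,\big(\dot\xi_i-\xi_iv_s(\xi_i)\big).$$

By the Cauchy–Schwarz inequality and (A.10), $\sum_i|\Psi_s^{-1}(\xi_i(s))-x_i|^2\le\mathrm{poly}(1/w)\,b$. Since $x_i\le c_3'$, no point reaches $l_3$. Consequently

$$\sum_i|\xi_i(s)-\Psi_s(x_i)|^2\le\delta^2\qquad(0\le s\le S).\tag{A.12}$$

**Step 6: decoding.** Call a shift $n$ *good* if every active point of $x$ is at distance at least $\delta/2$ from all thresholds with that shift. Each active point spoils at most one shift. So there are both a positive and a negative good shift.

Let $z$ be a test with a good shift $n$, and let $s_0$ be the start of its rest unit. By (A.12) and the derivative bound in Lemma 1,

$$\sum_if_z(\xi_i(s_0))=\sum_if_z(\Psi^z(x_i))+O(\sqrt q\,\delta).$$

By (A.11), the left side also equals $\sum_if_z(\xi_i^{\sigma(z)}(s_0))+O(\sqrt w)$. Comparing (A.4) and (A.5), the integer $\sum_kD_x(z_k)$ is within $O(w^{1/3})$ of the required value, and so equals it.

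Confinement gives $D_x(c_k'+n\delta)=0$. The fence tests then show that $D_x$ vanishes at every fence shifted by $n\delta$. The configuration $x^0$ has no point between the shifted marker and the shifted fence of a variable. Hence $D_x\ge0$ at the shifted markers. These nonnegative integers satisfy all the equations, so they solve the system.

No point of $x^0$ exceeds $z_*+n\delta$. If $\sigma_*=1$ in every solution, a positive good shift shows that some $x_i>z_*$. If $\sigma_*=0$ in every solution, a negative good shift shows that all $x_i\le z_*-\delta$. Since $y(S)=\xi(S)$, the bounds on $\max_iy_i(S)$ follow from (F3) and (A.12). ∎

## B Proof of Proposition 2

We insert two more scales:

$$\Lambda\ll1/\rho\ll1/\ell\ll R\ll1/r\ll1/h .$$

Write $P_0$ for $\mathrm{poly}(\Lambda)$ and $P$ for $\mathrm{poly}(1/\rho)$. In rescaled time the observations occur at $s_k=k/\nu$, where $\nu=R^4h^{-3}$.

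### B.1 Linear statistics of the signal

Write $\langle f\rangle=\sum_if(U_i(s))$. Suppose that $f_s(0)=f_s'(0)=0$ and that $f_s''$ and $\partial_sf_s''$ are jointly continuous on $[0,S]\times[0,1/\rho]$. Then

$$d\langle f_s\rangle=\big(\langle\partial_sf_s\rangle+e^f_s\big)ds+dM^f_s,\qquad|e_s^f|\le Ch\rho^{-1}\|f_s''\|_\infty,\tag{B.1}$$

where the $M^f$ are continuous martingales with

$$d[M^f,M^g]=h\,\Gamma(f,g)\,ds,\qquad\Gamma(f,g)=\langle uf'g'\rangle-\rho\langle uf'\rangle\langle ug'\rangle .\tag{B.2}$$

For polynomials, these formulas follow by applying (1) to linear statistics and their products. The bound on $e^f$ uses $|f'(u)|\le u\|f''\|_\infty$. The general case follows by approximating $f''$ and $\partial_sf''$ uniformly by polynomials.

In particular, $Z=\langle u^2\rangle$ has quadratic variation $h\Gamma_s\,ds$, where $\Gamma_s=4(\langle u^3\rangle-\rho Z^2)$. Define

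$$\Gamma^\circ=4(\beta_3-\rho\beta_2^2),\qquad B(s)=\beta_2(s)+\int_0^s\sqrt{h\Gamma^\circ}\,dW,\tag{B.3}$$

where $W$ is a Brownian motion and $B$ is stopped on reaching $1$ or $2\Lambda$. Let $\mathbb Q_0$ be the law of bits that, given $B$, are independent with success probabilities $\rho^2B(s_k)$. Under $\mathbb P$, the success probabilities are $\rho^2Z(s_k)$.

### B.2 The data determine two moments

**Lemma 2.** *There is a set $\mathcal T$ of strings with $\mathbb Q_0(\mathcal T)\ge0.99$ and*

$$\mathbb P\Big(Y\in\mathcal T,\ \max_{k=2,3}\sup_s|\langle u^k\rangle-\beta_k|>\ell^{1/4}\Big)\le e^{-3\Lambda/h}.$$

*Proof.* Let $\Xi$ denote either $Z$ or $B$, with the corresponding observations. In both cases the drift is at most $P$ in absolute value, and the quadratic variation grows at rate at most $Ph$.

Divide time into $J=SR/h$ cells of length $h/R$. The initial fraction $1/R$ of each cell contains $R^2/h^2$ observations. Let $\hat\Xi_j$ be $\rho^{-2}$ times their average in cell $j$. Let $\varepsilon_j$ be its error as an estimate of $\Xi$ at the start of the cell.

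Azuma's inequality for the sampling noise, and the exponential martingale inequality for $\Xi$, give

$$\mathbb E\big[\exp\{R^2\varepsilon_j^2/(Ph^2)\}\mid\text{past of cell }j\big]\le2 .$$

Hence $\sum_j\varepsilon_j^2\le 2JPh^2/R^2\le Ph/R$, except with probability $e^{-J}$. The squared drift increments over the cells also sum to at most $Ph/R$.

Group the cells into blocks of length $\ell$. On a cell, the squared increment of the martingale part of $\Xi$, minus its quadratic variation, has conditional mean zero. It is subexponential with scale $Ph^2/R$. By Bernstein's inequality, the sum of these differences over a block exceeds $hR^{-1/4}$ in absolute value with probability at most $2\exp\{-R^{1/2}/(Ph)\}$.

For each block set $\hat V=h^{-1}\sum_j(\hat\Xi_{j+1}-\hat\Xi_j)^2$, the sum being over consecutive cells of the block. Outside the exceptional events, the triangle inequality in $\ell^2$ gives

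$$\Big|\hat V-h^{-1}\int_{\text{block}}d[\Xi]\Big|\le R^{-1/4}+PR^{-1/2}\le\ell^2 .$$

Let $\mathcal T$ be the set of strings such that, in every block, the first estimate $\hat\Xi_j$ is within $\ell$ of the initial value of $\beta_2$, and $|\hat V-\int_{\text{block}}\Gamma^\circ|\le\ell^2$. Doob's inequality gives $\sup|B-\beta_2|\le\ell/2$ except with probability $P_0h/\ell^2$. Thus $\mathbb Q_0(\mathcal T)\ge0.99$.

Under $\mathbb P$, both $\langle u^2\rangle$ and $\langle u^3\rangle$ oscillate by at most $\ell^{1/3}$ on every block, except with probability $(4S/\ell)\exp\{-\ell^{-1/3}/(Ph)\}$. If $Y\in\mathcal T$ and no exceptional event occurs, then $|Z-\beta_2|$ and $|\Gamma-\Gamma^\circ|$ are at most $P\ell^{1/3}$ throughout. This gives the bound on both moments. The exceptional probabilities sum to less than $e^{-3\Lambda/h}$. ∎

### B.3 Paths of large action are improbable

Choose a smooth, nondecreasing, 1-Lipschitz function $\vartheta$ on $[0,\infty)$ that vanishes on $[0,\rho^3]$ and satisfies $z-2\rho^3\le\vartheta(z)\le z$ and $|\vartheta''|\le P$. Put $z_i(s)=\vartheta(2\sqrt{U_i(s)})$. This vanishes for $i>K'=4\rho^{-7}$.

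Let $\hat y$ be the path for which $2\sqrt{\hat y_i}$ interpolates $z_i$ linearly between the times $j\ell$. Then

$$\mathcal I(\hat y)=\sum_j\frac{\|z((j+1)\ell)-z(j\ell)\|_2^2}{2\ell}.$$

**Lemma 3.** $\ \mathbb P\big(\mathcal I(\hat y)>A+8a\big)\le e^{-(A+6a)/h}$.

*Proof.* Write $H_t\phi(z)=\inf_x\{\phi(x)+(z-x)^2/(2t)\}$. We use three standard facts (Villani, 2003): monotone matching is optimal for quadratic cost on the line; Kantorovich duality holds; and, for Lipschitz $\phi$, the function $H_t\phi$ is Lipschitz and solves $\partial_tH+\frac12(\partial_zH)^2=0$ almost everywhere.

By the first two facts, ranked vectors $z,z'\in[0,2\rho^{-1/2}]^{K'}$ satisfy

$$\frac{\|z'-z\|_2^2}{2\ell}=\max_\phi\sum_{i\le K'}\{H_\ell\phi(z_i')-\phi(z_i)\}.$$

Here $\phi$ may be taken $(2\rho^{-1/2}/\ell)$-Lipschitz, zero at the origin, and constant on each side of $[0,2\rho^{-1/2}]$.

This class has a uniform net of mesh $\eta=a\ell/(4K'S)$ and size $\exp(\mathrm{poly}(1/\ell))$. For each $\phi$ in the net, mollify $H_t\phi$ in space and forward in time. We obtain a smooth function $G_t$ within $\eta$ of $H_t\phi$, whose first two spatial derivatives are at most $\mathrm{poly}(1/\ell)$. By Jensen's inequality, $\partial_tG+\frac12(\partial_zG)^2\le0$.

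On a block, with time measured from its start, apply (B.1) to $f_t(u)=G_t(\vartheta(2\sqrt u))-G_t(0)$. We have $\sum_{i\le K'}G_t(z_i)=\langle f_t\rangle+K'G_t(0)$ and $\Gamma(f,f)\le\sum_{i\le K'}(\partial_zG_t(z_i))^2$. Therefore

$$d\sum_{i\le K'}G_t(z_i)\le dM^f-\frac1{2h}\,d[M^f]+h\,\mathrm{poly}(1/\ell)\,dt .$$

Fix one function $G$ for each block, and let $\Sigma$ be the sum of the increments of $\sum_iG_t(z_i)$ over the blocks. The exponential martingale gives $\mathbb Ee^{\Sigma/h}\le\exp(\mathrm{poly}(1/\ell))$.

There are $\exp(\mathrm{poly}(1/\ell))$ such choices, and for one of them $\Sigma\ge\mathcal I(\hat y)-a$. Markov's inequality and a union bound prove the lemma, since $\mathrm{poly}(1/\ell)\le a/h$. ∎

### B.4 A lower bound on the likelihood

**Lemma 4.** *If there is an exact solution, then $\mathbb P(Y)\ge e^{-(A+a)/h}\mathbb Q_0(Y)$ with $\mathbb Q_0$-probability at least $0.98$.*

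*Proof.* We construct a joint law $\tilde{\mathbb P}$ under which the signal stays near the solution and the data have exactly the law $\mathbb Q_0$. Order the solution as $y_1\ge\dots\ge y_K$, and put

$$d_i=\sqrt{U_i}-\sqrt{y_i},\qquad\gamma(s)=\sum_{i\le K}d_i^2+\sum_{i>K}U_i^2 .$$

**Initial state.** We claim that the event $\mathcal G=\{\gamma(0)\le\rho r^2,\ |Z(0)-\beta_2(0)|\le h\}$ satisfies

$$\mathbb P(\mathcal G)\ge h\exp(-\mathrm{poly}(1/r)).\tag{B.4}$$

Let $v_i=\rho y_i(0)/(1-\rho\sum_{j<i}y_j(0))$. In the stick-breaking construction, require $|V_i-v_i|\le r^3$ for $2\le i\le K$, and $V_i\in[r^3,2r^3]$ for the next $r^{-4}$ indices. The density of $V_i$ on $(0,1/2]$ is at least $2^{-i}/C$. These requirements therefore have probability at least $\exp(-\mathrm{poly}(1/r))$. They force all weights after the $K$th to be at most $2r^3$.

If also $|V_1-v_1|\le r^2$, then $\gamma(0)\le Pr^3\le\rho r^2$. On this range, $Z(0)$ is a function of $V_1$ with derivative in $[1,P]$. At $V_1=v_1$ it is within $Pr^3$ of $\beta_2(0)$. So $\mathcal G$ holds for $V_1$ in an interval of length at least $h/P$, which proves (B.4).

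**Change of measure.** Put $c(s)=\rho\sum_i\dot y_i/(1-\rho\sum_iy_i)$. By regularity of $y$, we can choose $g_s$ and $F_s$ as in Section B.1, with second derivatives at most $P_0$, such that:

- $g_s(u)=u^2$ and $F_s(u)=0$ for $u\le1/(4\Lambda)$;
- $g_s(u)=(\sqrt u-\sqrt{y_i})^2$ and $F_s'(u)=\dot y_i/\sqrt{y_iu}+c$ for $|u-y_i|\le1/(4\Lambda)$.

While $\gamma\le r^2$, we have $\gamma=\langle g_s\rangle$ and $\Gamma\ge1$. Direct substitution in (B.2) gives

$$c-\rho\langle uF'\rangle=O(P_0\rho r),\qquad\Gamma(u^2,F)=\dot\beta_2+O(P_0r),\qquad\Gamma=\Gamma^\circ+O(P_0r).\tag{B.5}$$

On $\mathcal G$, define $B$ and $D=Z-B$ from the signal by the linear equation

$$dB=\dot\beta_2\,ds+\sqrt{\Gamma^\circ/\Gamma}\,\big(dZ-\dot\beta_2\,ds+h^{-1}D\,ds\big),\qquad B(0)=\beta_2(0).$$

We use it up to the time $T$, the minimum of $S$ and the first time that $\gamma=r^2$ or $|D|+|B-\beta_2|=h^{1/3}$. Define $\lambda_s$ by

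$$e^{u^2}_s+\Gamma(u^2,F)+\lambda_s\Gamma_s=\dot\beta_2-D/h .$$

By (B.5), $|\lambda|\le P_0(r+|D|/h)$, which is bounded up to $T$.

To obtain $\tilde{\mathbb P}$, condition on $\mathcal G$ and tilt by the stochastic exponential of $h^{-1}(M^F+\int\lambda\,dM^{u^2})$, stopped at $T$. By Girsanov's theorem, each $\langle f\rangle$ acquires the additional drift $\Gamma(f,F)+\lambda\Gamma(f,u^2)$. Thus, up to $T$ and for a $\tilde{\mathbb P}$-Brownian motion $W$,

$$dB=\dot\beta_2\,ds+\sqrt{h\Gamma^\circ}\,dW,\qquad dD=-h^{-1}D\,ds+\sqrt h\,\big(\sqrt\Gamma-\sqrt{\Gamma^\circ}\big)\,dW .\tag{B.6}$$

After $T$, continue $W$ with an independent Brownian motion, adjoined under both measures, and continue $B$ by (B.3). Finally, draw the data with success probabilities $\rho^2B(s_k)$. Their law under $\tilde{\mathbb P}$ is $\mathbb Q_0$.

**The signal stays near the solution.** From (B.5) and (B.6),

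$$\tilde{\mathbb E}[D(s)^2;\,s\le T]\le h^2e^{-2s/h}+P_0h^2r^2,\qquad\text{so}\qquad\tilde{\mathbb E}\int_0^T\lambda^2ds\le P_0r^2 .\tag{B.7}$$

The drift of $\gamma$ is $\langle\partial_sg\rangle+\Gamma(g,F)+\lambda\Gamma(g,u^2)+e^g$. Before $T$,

$$\langle\partial_sg\rangle+\Gamma(g,F)=\big(c-\rho\langle uF'\rangle\big)\sum_{i\le K}d_i\sqrt{U_i}-2\rho\langle uF'\rangle\sum_{i>K}U_i^2=O(P_0\rho r^2).$$

Also $Z-\beta_2=4\sum_{i\le K}U_i^{3/2}d_i+O(P_0r^2)$ and $|Z-\beta_2|\le h^{1/3}$. It follows that

$$\Gamma(g,u^2)=\tfrac12(Z-\beta_2)+O\big(P_0(r^2+\rho r)\big)=O(P_0\rho r).$$

Combining these bounds with (B.7) gives $\tilde{\mathbb E}\gamma(T)\le P_0\rho r^2$. By (B.6), $D(T)$ and $B(T)-\beta_2(T)$ have second moments at most $P_0h$. Markov's inequality now gives $\tilde{\mathbb P}(T<S)\le P_0\rho$.

**Cost of the change of measure.** On $\{T=S\}$, the quantity $h\log(d\tilde{\mathbb P}/d\mathbb P)$ is a sum of three terms.

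The first is $-h\log\mathbb P(\mathcal G)$, which is at most $a/6$ by (B.4).

The second comes from the tilt. It is the terminal value of a martingale with variance at most $P_0h$, plus

$$\frac12\int_0^T\Gamma(F+\lambda u^2,F+\lambda u^2)\,ds\le\mathcal I(y)+P_0\rho+P_0\int_0^T(|\lambda|+\lambda^2)\,ds .$$

Here we used $\Gamma(F,F)\le\sum_{i\le K}(\dot y_i/\sqrt{y_i}+c\sqrt{U_i})^2$. By (B.7), the second term exceeds $A+a/6$ with probability at most $0.001$.

The third is $h$ times the log-likelihood ratio of the data given the paths. The $\chi^2$-divergence of $\mathrm{Bernoulli}(\rho^2B)$ from $\mathrm{Bernoulli}(\rho^2Z)$ is at most $D^2$. So the conditional $\tilde{\mathbb P}$-expectation of the likelihood ratio is at most $\exp(\sum_kD(s_k)^2)$. By (B.7),

$$h\,\tilde{\mathbb E}\Big[\sum_kD(s_k)^2;\,T=S\Big]\le P_0R^4(h+r^2).$$

Two applications of Markov's inequality show that the third term exceeds $a/6$ with probability at most $0.001$.

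Thus $d\tilde{\mathbb P}/d\mathbb P\le e^{(A+a/2)/h}$ on an event of $\tilde{\mathbb P}$-probability at least $0.99$. Let $\mathcal D$ be the set of strings for which the inequality of the lemma fails. Then

$$\mathbb Q_0(\mathcal D)\le0.01+e^{(A+a/2)/h}\,\mathbb P(Y\in\mathcal D)\le0.01+e^{-a/(2h)}\le0.02 .\qquad∎$$

### B.5 Completion of the proof

At the times $j\ell$, the second and third moments of $\hat y$ differ from those of $U$ by at most $6\sqrt\rho$. The same bound holds for the largest points. If $\mathcal I(\hat y)\le A+8a$, the two moments of $\hat y$ vary by at most $P\sqrt\ell$ within a block. If in addition $|\langle u^k\rangle-\beta_k|\le\ell^{1/4}$ throughout for $k=2,3$, then $\hat y$ is an approximate solution and $\mathcal E$ occurs. Lemmas 2 and 3 therefore give

$$\mathbb P(Y\in\mathcal T,\ \mathcal E^c)\le2e^{-(A+6a)/h}.$$

By Markov's inequality under $\mathbb Q_0$, the bound

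$$\mathbb P(Y)\,\mathbb P(\mathcal E^c\mid Y)\le e^{-(A+4a)/h}\,\mathbb Q_0(Y)\tag{B.8}$$

holds with $\mathbb Q_0$-probability at least $0.98$.

It remains to discretize $\mathbb Q_0$. The process (B.3) is stopped with probability at most $P_0h$. Round its unstopped Gaussian increments between observation times to a grid of mesh $N^{-3}$, and clip the resulting walk to $[1,2\Lambda]$. Approximate all transition and emission probabilities by dyadic rationals, to sufficiently small inverse-polynomial accuracy.

This defines an HMM with polynomially many states, whose output law we call $\mathbb Q$. It can be sampled in polynomial time, and the forward algorithm evaluates it exactly. Coupling the two walks shows that $\mathbb Q$ is within total variation distance $0.001$ of $\mathbb Q_0$. Hence $\mathbb Q(Y)/\mathbb Q_0(Y)\in[1/2,2]$ with $\mathbb Q$-probability at least $0.99$. Since $e^{a/h}\ge2$, inequality (B.8) and Lemma 4 give both claims of Proposition 2 with probability at least $0.9$. ∎
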